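# Dependence of the optimal cost of Goursat-Darboux systems on curvilinear boundaries and interior curves

Claude

*Autonomous unpublished manuscript*

Abstract. We study how the optimal cost of a Goursat-Darboux control problem depends on a monotone boundary and on monotone interior curves, when the cost contains tangential derivatives along these curves. The dynamics are Lipschitz, the control set is compact, and there are no state constraints or convexity assumptions. With the boundary alone, or with one interior curve meeting it in a set of zero length, the optimal cost is continuous under convergence of the curves and their lengths. It is then given by a formula that charges each curve with a Monge-Kantorovich cost. With two interior curves, it can be discontinuous at a dense set of translates of a straight boundary. For any number of curves, the transport formula is the lower semicontinuous envelope of the optimal cost, and it is exact for generic curves. For the boundary alone, we also identify the limits when lengths do not converge; these involve unbalanced optimal transport.

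## 1. Introduction.

In a controlled Goursat-Darboux system

$$x_{st}=f(s,t,x,x_s,x_t,u),\qquad x(s,0)=x_1(s),\quad x(0,t)=x_2(t) \qquad \text{--- (1.1)}$$

the pair $(s,t)$ acts as a two-dimensional time. Belbas [B] replaced the usual rectangle by the region $G$ under a non-increasing curve $\gamma$, and derived necessary optimality conditions for costs containing the terms

$$\iint_G\Phi(s,t,x,x_s,x_t,u)\,ds\,dt+\int_\gamma\Phi_1(s,t,x,x_\mu)\,d\mu \qquad \text{--- (1.2)}$$

Here $\mu$ is arc length and $x_\mu$ is the tangential derivative. He also pointed out that integrals over interior curves may be added.

The curve $\gamma$ is the terminal time of this problem. For ordinary differential equations with a free end point, the optimal cost is continuous in the terminal time. We ask whether the infimum $V$ of (1.2) is continuous in the curves.

The difficulty is that $x_s$ may oscillate arbitrarily fast in $s$, and $x_t$ in $t$. In an open set, each vertical characteristic meets all nearby horizontal ones, so the two oscillations are independent. On an oblique curve it meets only one, so the control can correlate them. An arbitrarily small displacement of the curve can destroy that correlation.

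Under the assumptions of section 2, we obtain the following answers. Unless stated otherwise, curves converge together with their lengths.

(1). For the boundary alone, $V$ is continuous. It equals a value $W$ in which the boundary term is the optimal transport cost between the distributions of the two oscillations. If the boundaries converge only uniformly, and their directions have a limiting distribution, then $V$ converges to an unbalanced transport value (theorem 4.1).

(2). For a scalar state on the unit square and a $C^1$ boundary integrand $\varphi(x_\mu)$, $V$ is lower semicontinuous under uniform convergence for every system if and only if $\varphi$ is affine and $\varphi(0)\ge0$ (theorem 4.2).

(3). Continuity and the equality $V=W$ survive one interior curve that meets the boundary in a set of zero length (theorem 5.2). Both can fail with two interior curves (theorem 6.1).

(4). For any number of curves, $W$ is continuous and is the lower semicontinuous envelope of $V$. The equality $V=W$ holds exactly at the continuity points of $V$, and these form a dense $G_\delta$ set (theorem 5.1).

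The main work is in (4), where a single oscillation must produce unrelated correlations on several curves of different slopes. We construct it in appendix B, using the recurrence of a random walk on the logarithm of the length scale.

The closest earlier work concerns a fixed rectangle. Danilova and Matveev [DM] showed that convexity of the velocity sets does not guarantee an optimal control. Pogodaev [P] proved a relaxation theorem of Bogolyubov type, and variations along characteristics go back to Srochko [S]. The shape of a control region for the linear wave equation is optimized in [BCM]. We know of no earlier treatment of the question above.

Several ingredients come from elsewhere. The independence of oscillations on two characteristic families is known from compensated compactness [MPT]. Unbalanced transport with weighted marginals is developed in [LMS, CPSV, SS]. The resonance in section 6 is akin to those of three-wave interaction [JMR] and of controls with commensurate delays [RV]. Appendix B borrows monotone matching, and the idea of matching a fraction of what remains at each level, from the theory of Kakutani equivalence [F, K, ORW].

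## 2. Statement of the problem.

Let $R=[0,a]\times[0,b]$, $\ell=a+b$ and $z=(s,t)$. We assume throughout:

- $U$ is a nonempty compact subset of a Euclidean space.
- $f(z,x,p,q,u)$ is continuous, and globally Lipschitz in $(x,p,q)\in\mathbb R^{3n}$.
- $x_1,x_2$ are $C^1$, with $x_1(0)=x_2(0)=x_0$.
- The integrands $\Phi(z,x,p,q,u)$ and $\Phi_i(z,x,\eta)$, $1\le i\le d$, are continuous.

A control is a Borel map $u:R\to U$. Its state $y_u=(x,p,q)$, where $p=x_s$ and $q=x_t$, is the fixed point of the operator $\mathbf S_u$ with components

$$x_1(s)+x_2(t)-x_0+\int_0^s\!\!\int_0^t f\,d\tau\,d\sigma,\quad x_1'(s)+\int_0^t f(s,\tau,\dots)\,d\tau,\quad x_2'(t)+\int_0^s f(\sigma,t,\dots)\,d\sigma \qquad \text{--- (2.1)}$$

Picard iteration in an exponentially weighted supremum norm gives a unique bounded Borel fixed point, defined at every point of $R$. It also gives a bound $M$, independent of $u$, for $|x|,|p|,|q|$ and for $|f|$ along the state.

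We parametrize non-increasing curves from $(a,0)$ to $(0,b)$ by $r=a-s+t$. Thus a *curve* is

$$\gamma(r)=(s(r),t(r))=\Big(a-\int_0^r\lambda,\ \int_0^r(1-\lambda)\Big),\qquad 0\le r\le\ell \qquad \text{--- (2.2)}$$

where $\lambda:[0,\ell]\to[0,1]$ is Borel and $\int_0^\ell\lambda=a$. Writing $\#$ for the image of a measure, we have

$$s(\cdot)_\#(\lambda\,dr)=ds,\qquad t(\cdot)_\#((1-\lambda)\,dr)=dt \qquad \text{--- (2.3)}$$

The map $s(\cdot)$ is one-to-one outside its countably many intervals of constancy, and $\lambda=0$ a.e. on those intervals. The same holds for $t(\cdot)$ and $1-\lambda$.

By (2.1), (2.3) and Fubini's theorem, $x(\gamma(r))$ has derivative $(1-\lambda)q-\lambda p$ a.e. Hence $\Phi_i(z,x,x_\mu)\,d\mu=c_i\,dr$, where

$$c_i(z,x,\lambda,p,q):=\rho\,\Phi_i\Big(z,x,\frac{(1-\lambda)q-\lambda p}{\rho}\Big),\qquad \rho:=\sqrt{\lambda^2+(1-\lambda)^2}$$

Let $\Gamma=(\gamma_1,\dots,\gamma_d)$ be a family of curves, and let $G$ be the region under $\gamma_1$. We define

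$$J(u,\Gamma):=\iint_G\Phi\,ds\,dt+\sum_{i=1}^d\int_{\gamma_i}\Phi_i(z,x,x_\mu)\,d\mu,\qquad V(\Gamma):=\inf_uJ(u,\Gamma) \qquad \text{--- (2.4)}$$

We call $\gamma_1$ the boundary and the other curves interior, although the proofs do not require them to lie in $G$. An arc that joins the two axes is completed by segments of the axes, where the cost does not depend on $u$.

If $\gamma^k\to\gamma$ uniformly, the area between the curves, which is $\int|s^k-s|\,dr$, tends to zero. We say that $\gamma^k\to\gamma$ *strongly* if $\lambda^k\to\lambda$ in $L^1$. Since $\rho$ is strictly convex in $\lambda$, this is equivalent to uniform convergence together with convergence of lengths. The $L^1$ distance makes the families $\Gamma$ a complete metric space.

We need two estimates, proved in appendix A. For bounded Borel triples with $p$ continuous in $t$ and $q$ continuous in $s$, set

$$\|(x,p,q)\|:=\sup|x|+\int_0^a\sup_t|p|\,ds+\int_0^b\sup_s|q|\,dt$$

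**Lemma 2.1.** There is a constant $C_0$, independent of $u$ and $y$, such that $\|y-y_u\|\le C_0\|y-\mathbf S_uy\|$.

**Lemma 2.2.** Let $E_1,E_2$ be compact metrizable convex sets. Let $C(z,\lambda,e_1,e_2)$ be continuous on $R\times[0,1]\times E_1\times E_2$, independent of $e_1$ when $\lambda=0$, and independent of $e_2$ when $\lambda=1$. For Borel maps $e_1:[0,a]\to E_1$ and $e_2:[0,b]\to E_2$, consider

$$\int_0^\ell C\big(\gamma(r),\lambda(r),e_1(s(r)),e_2(t(r))\big)\,dr$$

This integral is uniformly continuous in $(e_1,e_2)$ for convergence in measure, uniformly in $\gamma$. It is also strongly continuous in $\gamma$.

**Remark 2.1.** By these lemmas, $J$ is continuous in $u$ for convergence in measure. The piecewise continuous controls of [B] therefore give the same $V$. Also, $V$ is strongly upper semicontinuous, being an infimum of continuous functions. ///

## 3. Generalized processes.

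Let $K_1\subset C([0,b];\mathbb R^n)$ and $K_2\subset C([0,a];\mathbb R^n)$ be the compact convex sets of $M$-Lipschitz functions bounded by $M$. We write $\xi=(s,P)\in[0,a]\times K_1$ and $\zeta=(t,Q)\in[0,b]\times K_2$. Convergence of measures always means weak convergence.

A *labelling* is a pair of Borel maps $s\mapsto P_s\in K_1$ and $t\mapsto Q_t\in K_2$. Its *graph measures* are $ds\,\delta_{P_s}$ and $dt\,\delta_{Q_t}$. Every control has the labelling $P_s=p(s,\cdot)$, $Q_t=q(\cdot,t)$.

**Definition 3.1.** A *generalized process* $w=(x,\alpha,\beta,\kappa)$ consists of a continuous function $x$, measures $\alpha=ds\,\alpha_s$ and $\beta=dt\,\beta_t$, and a probability kernel $\kappa(\xi,\zeta;du)$ on $U$. Here $\alpha_s$ and $\beta_t$ are probabilities on $K_1$ and $K_2$. With

$$\bar f(\xi,\zeta):=\int_U f(s,t,x(s,t),P(t),Q(s),u)\,\kappa(\xi,\zeta;du)$$

we require, for all $s',t'$,

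$$\begin{aligned}
P(t')&=x_1'(s)+\int_{t\le t'}\bar f(\xi,\zeta)\,\beta(d\zeta)&&\text{for $\alpha$-a.e. }\xi;\\
Q(s')&=x_2'(t)+\int_{s\le s'}\bar f(\xi,\zeta)\,\alpha(d\xi)&&\text{for $\beta$-a.e. }\zeta;\\
x(s',t')&=x_1(s')+x_2(t')-x_0+\iint_{s\le s',\,t\le t'}\bar f\,d\alpha\,d\beta
\end{aligned}\qquad \text{--- (3.1)}$$

We define $\bar\Phi$ in the same way as $\bar f$, and set $I(w,G):=\iint_{(s,t)\in G}\bar\Phi\,d\alpha\,d\beta$. ///

Given $w$, put $C_i(z,\lambda,P,Q):=c_i(z,x(z),\lambda,P(t),Q(s))$. For probabilities $\alpha'$ on $K_1$ and $\beta'$ on $K_2$, the Monge-Kantorovich cost is

$$\mathcal T_i(z,\lambda,\alpha',\beta'):=\min\Big\{\int C_i(z,\lambda,P,Q)\,d\pi:\ \pi\text{ has marginals }\alpha',\beta'\Big\}$$

For continuous costs on compact spaces, this minimum is continuous in the cost and the marginals, and optimal couplings can be selected in a Borel way (see [V, chapter 5]). In particular, lemma 2.2 applies to $\mathcal T_i$ as well as to $C_i$. The transport formula is

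$$\begin{aligned}
W(w,\Gamma)&:=I(w,G)+\sum_{i=1}^d\int_0^\ell\mathcal T_i\big(\gamma_i(r),\lambda_i(r),\alpha_{s_i(r)},\beta_{t_i(r)}\big)\,dr;\\
W(\Gamma)&:=\inf_wW(w,\Gamma)
\end{aligned}\qquad \text{--- (3.2)}$$

**Lemma 3.1.** For every sequence of controls $u^k$ there are a subsequence and a generalized process $w$ with the following properties. The states $x^k$ converge uniformly to $x$, and the graph measures $\alpha^k,\beta^k$ converge to $\alpha,\beta$. Moreover, $\iint_{G^k}\Phi(z,y_{u^k},u^k)\to I(w,G)$ whenever the boundaries of $G^k$ converge uniformly to that of $G$.

Proof: Let $\Theta^k$ be the image of Lebesgue measure on $R$ under

$$(s,t)\mapsto\big((s,P^k_s),(t,Q^k_t),u^k(s,t)\big)$$

Its $(\xi,\zeta)$-marginal is $\alpha^k\otimes\beta^k$. Along a subsequence, $x^k\to x$ uniformly and $\Theta^k\to\Theta$. The $(\xi,\zeta)$-marginal of $\Theta$ is a product $\alpha\otimes\beta$, and disintegration gives $\kappa$.

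All the $\Theta^k$ project to Lebesgue measure on $R$. We may therefore test the convergence against a continuous function times the indicator of a Borel subset of $R$. This gives the assertion on $\Phi$ and the last equation in (3.1).

Next, multiply the equation for $p^k(s,t')$ by an arbitrary continuous function of $(s,P^k_s)$, integrate in $s$, and pass to the limit. This gives the first equation in (3.1) for rational $t'$, and hence for all $t'$. The second equation is symmetric. ///

For the converse, we recall two standard facts about chattering [W].

(a). A probability kernel between compact metric spaces can be approximated, in measure with respect to a given finite measure, by finite sums $\sum_j\psi_j\delta_{e_j}$. Here the $\psi_j\ge0$ are continuous and have sum 1.

(b). Let finitely many Borel functions $\psi_j\ge0$ on an interval have sum 1, and fix $t_0$. At each $t$, select the index $j$ for which the fractional part of $\nu(t+t_0)$ lies in $[\sum_{i<j}\psi_i(t),\sum_{i\le j}\psi_i(t))$. As $\nu\to\infty$, the indicator of the set where $j$ is selected tends weak-star to $\psi_j$.

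In particular, every Young measure on an interval, with values in a compact metric space, is generated by a sequence of Borel maps.

**Lemma 3.2.** Let $w$ be a generalized process. Let $(P^k,Q^k)$ be *any* labellings whose graph measures $\alpha^k,\beta^k$ converge to $\alpha,\beta$, and let $\Gamma^k\to\Gamma$ uniformly. Then there are controls $u^k$ such that

$$J(u^k,\Gamma^k)=I(w,G)+\sum_i\int_0^\ell C_i\big(\gamma_i^k(r),\lambda_i^k(r),P^k_{s_i^k(r)},Q^k_{t_i^k(r)}\big)\,dr+o(1) \qquad \text{--- (3.3)}$$

Proof: Put $y^k(s,t):=(x(s,t),P^k_s(t),Q^k_t(s))$ and

$$\Delta^k(u):=\|y^k-\mathbf S_uy^k\|+\Big|\iint_G\Phi(z,y^k,u)-I(w,G)\Big|$$

By lemmas 2.1 and 2.2 and the uniform continuity of the integrands on bounded sets, it suffices to show that $\inf_u\Delta^k(u)\to0$.

Fix $\varepsilon>0$. By (a), choose a kernel $\sum\psi_j\delta_{u_j}$ whose averages $\tilde f,\tilde\Phi$ are within $\varepsilon$ of $\bar f,\bar\Phi$ in $L^1(\alpha\otimes\beta)$. These averages are continuous. Define $\tilde\Delta^k$ like $\Delta^k(u)$, with $f,\Phi$ replaced by $\tilde f,\tilde\Phi$ evaluated at $((s,P_s^k),(t,Q_t^k))$. The contribution of the component $p$ to $\tilde\Delta^k$ is

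$$\int\sup_{t'}\Big|P(t')-x_1'(s)-\int_{t\le t'}\tilde f(\xi,\zeta)\,\beta^k(d\zeta)\Big|\,\alpha^k(d\xi)$$

The inner integrals converge pointwise and are equicontinuous in $(\xi,t')$, so they converge uniformly. By (3.1), this contribution has a limit of at most $\varepsilon$. The same argument applies to the other three contributions, so $\limsup\tilde\Delta^k\le4\varepsilon$.

Now fix $k$. Put $u^{k,\nu}(s,t):=u_j$, where $j$ is selected as in (b) from the weights $\psi_j((s,P_s^k),(t,Q_t^k))$ and the fractional part of $\nu(s+t)$. By (b), the integrals of $f(z,y^k,u^{k,\nu})$ along each horizontal or vertical line converge to those of $\tilde f$, uniformly in the upper limit. The same holds for $\Phi$. Dominated convergence gives $\Delta^k(u^{k,\nu})\to\tilde\Delta^k$ as $\nu\to\infty$. Since $\varepsilon$ is arbitrary, the lemma follows. ///

## 4. Dependence on the boundary.

In this section $d=1$, and we drop the index $i$.

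**Definition 4.1.** A *plan* for $(w,\gamma)$ is a nonnegative measure $\Pi(dr,d\omega,dP,dQ)$ on $[0,\ell]\times[0,1]\times K_1\times K_2$, with $r$-marginal $dr$, such that

$$(s(r),P)_\#(\omega\,\Pi)=\alpha,\qquad (t(r),Q)_\#((1-\omega)\,\Pi)=\beta \qquad \text{--- (4.1)}$$

Its cost is $\mathcal J(w,\Pi):=I(w,G)+\int C(\gamma(r),\omega,P,Q)\,d\Pi$. ///

The variable $\omega$ is the microscopic direction of the boundary. A mass $\omega$ of profiles $P$ is paired with a mass $1-\omega$ of profiles $Q$, so (4.1) consists of the weighted marginal conditions of unbalanced transport.

**Theorem 4.1.** Let $d=1$. Suppose that $\gamma^k\to\gamma$ uniformly and that $m^k:=dr\,\delta_{\lambda^k(r)}$ converges to a measure $m$. Then

$$\lim_kV(\gamma^k)=\min\big\{\mathcal J(w,\Pi):\ \Pi\text{ is a plan for }(w,\gamma)\text{ with }(r,\omega)\text{-marginal }m\big\} \qquad \text{--- (4.2)}$$

Proof: Pass to a subsequence that realizes $\liminf V(\gamma^k)$, take controls $u^k$ within $1/k$ of optimal, and apply lemma 3.1. Let $\Pi^k$ be the image of $dr$ under

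$$r\mapsto\big(r,\lambda^k(r),P^k_{s^k(r)},Q^k_{t^k(r)}\big)$$

By (2.3), $\Pi^k$ satisfies (4.1) with $\gamma^k,\alpha^k,\beta^k$ in place of $\gamma,\alpha,\beta$. Any limit point $\Pi$ is therefore a plan with marginal $m$, and $\mathcal J(w,\Pi)=\liminf V(\gamma^k)$.

Conversely, let $(w,\Pi)$ be admissible in (4.2). By (a), $\Pi$ is a limit of measures $m\sum_j\psi_j(r,\omega)\delta_{e_j}$ with $e_j\in K_1\times K_2$. Each of these is the limit, as $k\to\infty$, of $m^k\sum_j\psi_j\delta_{e_j}$. By (b) and a diagonal choice, there are Borel maps $\hat P^k,\hat Q^k$ on $[0,\ell]$ such that

$$\hat\Pi^k:=(r,\lambda^k,\hat P^k,\hat Q^k)_\#\,dr\to\Pi$$

Set $P^k_s:=\hat P^k(r)$, where $r$ is the least solution of $s^k(r)=s$, and define $Q^k_t$ likewise. Then $P^k_{s^k(r)}=\hat P^k(r)$ for a.e. $r$ with $\lambda^k(r)>0$, and $Q^k_{t^k(r)}=\hat Q^k(r)$ for a.e. $r$ with $\lambda^k(r)<1$.

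By (2.3) and (4.1), the graph measures of this labelling converge to $\alpha,\beta$. The integral in (3.3) equals $\int C(\gamma^k(r),\omega,P,Q)\,d\hat\Pi^k$. Lemma 3.2 now gives $\limsup V(\gamma^k)\le\mathcal J(w,\Pi)$. ///

**Corollary 4.1.** Let $d=1$.

(i). $V$ is strongly continuous, and $V=W$.

(ii). The lower semicontinuous envelope of $V$ for uniform convergence, evaluated at $\gamma$, is the minimum of $\mathcal J(w,\Pi)$ over all $w$ and all plans for $(w,\gamma)$.

Proof: A strongly convergent sequence has $m=dr\,\delta_{\lambda(r)}$, as does the constant sequence. This proves continuity.

The plans with this marginal are the measures $dr\,\delta_{\lambda(r)}\pi_r$ such that, for a.e. $r$, the first marginal of $\pi_r$ is $\alpha_{s(r)}$ if $\lambda(r)>0$, and the second is $\beta_{t(r)}$ if $\lambda(r)<1$. This follows from (2.3) and the injectivity stated after it. Minimizing over $\pi_r$ gives (3.2).

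For (ii), every uniformly convergent sequence has a subsequence to which theorem 4.1 applies. Conversely, let $dr\,m_r$ be the marginal of a plan, and let $\bar\lambda(r)$ be the mean of $m_r$. By (4.1), $s(\cdot)_\#(\bar\lambda\,dr)=ds$, which forces $\bar\lambda=\lambda$ a.e. Take functions $\lambda^k$ that generate $m_r$. Convex combination with the constant 0 or 1, with a weight tending to zero, makes $\int\lambda^k=a$. The resulting curves converge uniformly to $\gamma$, and theorem 4.1 applies. ///

We now decide when a fine corrugation of the boundary can lower the cost.

**Theorem 4.2.** Let $d=n=a=b=1$ and $\Phi_1=\varphi(\eta)$, with $\varphi\in C^1(\mathbb R)$. Then $V$ is lower semicontinuous under uniform convergence, for every choice of the other data, if and only if $\varphi(\eta)=k_0+k_1\eta$ with $k_0\ge0$.

Proof: For affine $\varphi$, the boundary term is $k_0\,\mathrm{length}(\gamma)+k_1(x_2(1)-x_1(1))$. The infimum of the area term is continuous under uniform convergence. Length is lower semicontinuous, and staircases show that it is not upper semicontinuous. This settles the affine case.

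Let $\varphi$ not be affine, and let $\gamma$ be the segment $s+t=1$, so that $\lambda=\frac12$. With $\eta=(q-p)/\sqrt2$, differentiation gives

$$g(p,q):=\Big(c+\frac12\frac{\partial c}{\partial\lambda}\Big)\Big|_{\lambda=1/2}=\frac{\varphi(\eta)-\eta\varphi'(\eta)}{\sqrt2}-p\,\varphi'(\eta)$$

Since $\varphi'$ is not constant, $g(p_0,\cdot)$ is not constant for some $p_0$. We can therefore choose $Q_\pm(s)=q_0\pm vs$, with $v>0$, so that

$$\Delta(s):=g(p_0,Q_+(s))-g(p_0,Q_-(s))$$

is nonzero at $s=\frac12$. Let $V_N$ be the optimal cost for

$$x_{st}=u,\quad |u|\le v,\quad x_1=p_0s,\quad x_2=q_0t,\quad \Phi=N\Big[(p-p_0)^2+\big((q-q_0)^2-v^2s^2\big)^2\Big]$$

Take $x=p_0s+q_0t$, $\alpha_s=\delta_{p_0}$, $\beta_t=\frac12(\delta_{Q_+}+\delta_{Q_-})$, and $\kappa=\delta_{\pm v}$ when $Q=Q_\pm$. This is a generalized process with $I=0$. For small $|\varepsilon|$, and with $\Delta=\Delta(s(r))$, the measure

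$$\Pi_\varepsilon:=dr\sum_\pm\frac{1\pm\varepsilon\Delta}{2}\,\delta_{(\omega_\pm,p_0,Q_\pm)},\qquad 1-\omega_\pm:=\frac1{2(1\pm\varepsilon\Delta)}$$

satisfies (4.1). Its cost $\mathcal B(\varepsilon)$ does not depend on $N$, and $\mathcal B'(0)=\frac12\int\Delta^2dr>0$. Fix $\varepsilon<0$ with $\mathcal B(\varepsilon)<\mathcal B(0)$. By corollary 4.1, the envelope of $V_N$ at $\gamma$ is at most $\mathcal B(\varepsilon)$, and $V_N(\gamma)\le\mathcal B(0)$. It remains to show that $V_N(\gamma)\to\mathcal B(0)$ as $N\to\infty$.

Take controls within $1/N$ of optimal. The boundary costs are bounded, so $N^{-1}\iint_G\Phi\to0$. Since $p$ is uniformly Lipschitz in $t$, and $q$ in $s$, it follows that $p\to p_0$ and $(q-q_0)^2\to v^2s^2$ in measure on $\gamma$.

Also, $x=q_0t+\int_0^sp\,d\sigma$ tends to $p_0s+q_0t$ in $L^1(G)$, and hence uniformly on $G$, because the states are uniformly Lipschitz. Differentiating along $\gamma$, we find that $q\to q_0$ weakly on $\gamma$. The trace of $q$ therefore generates $\frac12(\delta_{Q_+(s)}+\delta_{Q_-(s)})$, and the boundary costs tend to $\mathcal B(0)$. As $\Phi\ge0$, this completes the proof. ///

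In particular, for non-affine $\varphi$, no fixed penalty on the length of the boundary gives lower semicontinuity for all systems.

## 5. Dependence on interior curves.

With several curves, one characteristic crosses more than one of them, and its profile can no longer be chosen to suit a single crossing. We shall instead fix one oscillation in advance and adapt each curve to it. The following lemma, proved in appendix B, makes this possible.

**Lemma 5.1.** Let $N,j_0\in\mathbb N$, $\theta>1$ and $0<\varepsilon<1$. There are a 1-periodic step function $A:\mathbb R\to\{1,\dots,N\}$, taking each value with frequency $1/N$, and a number $L_0$, with the following property.

Let $g$ be a permutation of $\{1,\dots,N\}$, let $j$ be an integer with $|j|\le j_0$, let $y_1,y_2\in\mathbb R$, and let $L\ge L_0$. Then there is a piecewise linear homeomorphism $h$ of $[0,L]$, with $|h'-1|\le\varepsilon$, such that

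$$A(y_1+y)=gA(y_2+\theta^jh(y))$$

for all $y\in[0,L]$ outside a set of measure at most $\varepsilon L$.

**Theorem 5.1.** For every $d$, the function $W$ is strongly continuous, and

$$W(\Gamma)=\min\big\{\liminf_kV(\Gamma^k):\ \Gamma^k\to\Gamma\text{ strongly}\big\} \qquad \text{--- (5.1)}$$

The function $V$ is strongly continuous at $\Gamma$ if and only if $V(\Gamma)=W(\Gamma)$. The families $\Gamma$ with this property form a dense $G_\delta$ set.

Proof: Let $\Gamma^k\to\Gamma$ strongly. Apply the first half of the proof of theorem 4.1 to all $d$ curves, with one process $w$ supplied by lemma 3.1. The description of plans in corollary 4.1 gives $\liminf V(\Gamma^k)\ge W(w,\Gamma)\ge W(\Gamma)$. In particular, $V\ge W$.

For the opposite inequality, fix $w$. By lemma 3.2, it suffices to establish the following claim.

*There are families $\Gamma^k\to\Gamma$ strongly, and labellings with graph measures tending to $\alpha,\beta$, such that the curve integrals in (3.3) tend to those in (3.2).*

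With the functions $C_i$ held fixed, this claim makes no reference to the dynamics. By lemma 2.2 for $\mathcal T_i$ and a diagonal argument, we need only prove it for a dense set of triples $(\alpha_s,\beta_t,\Gamma)$. We may thus assume that

$$\alpha_s=\frac1N\sum_{l=1}^N\delta_{P_{l,s}},\qquad \beta_t=\frac1N\sum_{l=1}^N\delta_{Q_{l,t}}$$

where $s\mapsto P_{l,s}$ and $t\mapsto Q_{l,t}$ are step functions.

We may also assume that the curves are polygons whose sides have slopes $-\theta^j$, $|j|\le j_0$, for a single $\theta>1$. To arrange this, average each $\lambda_i$ over short intervals, and mix it slightly with the constant $a/\ell$ to remove flat sides. Then take $\theta$ close to 1, and replace each side by at most two sides with the neighbouring admissible slopes.

Fix $\varepsilon$. Subdivide the sides so that each has diameter less than $\varepsilon$, and so that all $P_{l,s},Q_{l,t}$ are constant on its open bounding rectangle. Take $A$ from lemma 5.1 and define

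$$P^k_s:=P_{A(-ks),\,s},\qquad Q^k_t:=Q_{A(kt),\,t} \qquad \text{--- (5.2)}$$

Since $A$ has uniform frequencies, the graph measures converge to $\alpha,\beta$.

Consider one side of $\gamma_i$, with initial point $z_0=(s_0,t_0)$, direction $\lambda$ and slope $-\theta^j$. Let $P_l,Q_l$ be the constant profiles on its rectangle. By Birkhoff's theorem, doubly stochastic matrices are convex combinations of permutation matrices. Hence the transport cost at $z_0$ between the two uniform distributions equals

$$\frac1N\sum_lC_i(z_0,\lambda,P_l,Q_{g(l)}) \qquad \text{--- (5.3)}$$

for some permutation $g$.

The side consists of the points $(s_0-y/k,\ t_0+\theta^jy/k)$, $0\le y\le L$, where $L$ is proportional to $k$. For large $k$, replace it by

$$(s_0-y/k,\ t_0+\theta^jh(y)/k),\qquad 0\le y\le L$$

with $h$ given by lemma 5.1 for $g^{-1}$, $y_1=-ks_0$ and $y_2=kt_0$. The end points are unchanged. The direction $\lambda$ changes by at most $\varepsilon$, and $dr/dy$ changes by a factor between $1-\varepsilon$ and $1+\varepsilon$.

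Outside a proportion $\varepsilon$ of the values of $y$, the labels (5.2) on the new side are $(P_l,Q_{g(l)})$ with $l=A(y-ks_0)$. This index is asymptotically equidistributed. Thus, as $k\to\infty$, the mean of $C_i$ over the new side differs from (5.3) by an error that tends to zero with $\varepsilon$. The same is true of the mean of $\mathcal T_i$ over the old side. These errors depend only on $\varepsilon$, on $\max|C_i|$, and on the modulus of continuity of $C_i$.

The labelling (5.2) was fixed before any side was moved, so all sides of all curves can be treated independently. Letting $k\to\infty$ and then $\varepsilon\to0$ proves the claim. A further diagonal argument over $w$ proves (5.1).

By (5.1), $W$ is the lower semicontinuous envelope of $V$. By lemma 2.2, it is also an infimum of continuous functions. Hence $W$ is continuous. Since $V$ is upper semicontinuous, it is continuous exactly where $V=W$. Finally, the sets $\{V-W<1/j\}$ are open, and they are dense by (5.1). Baire's theorem completes the proof. ///

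**Remark 5.1.** If the $\lambda_i$ are continuous, all the changes of direction made above can be taken uniformly small. By upper semicontinuity of $V$, the corners can then be rounded. Thus, for $C^1$ curves, (5.1) is attained by curves that converge in $C^1$. We do not determine the envelope for $C^2$ convergence, nor the envelope for uniform convergence when $d\ge2$. ///

For two curves, no perturbation is needed.

**Theorem 5.2.** If $d=2$ and $\gamma_1\cap\gamma_2$ has zero length, then $V(\Gamma)=W(\Gamma)$. Consequently, $V$ is strongly continuous at $\Gamma$.

Proof: Fix $w$ and $\delta>0$. Let $E_i$ be the set of $r$ that lie in no interval of constancy of $s_i$ or $t_i$ and satisfy

$$0<\lambda_i(r)<1,\qquad |s_1(r)-s_2(r)|\ge\delta$$

Form a graph on the disjoint union of $[0,a]$ and $[0,b]$ by joining $s_i(r)$ to $t_i(r)$ with an edge of colour $i$, for each $r\in E_i$. Every vertex meets at most one edge of each colour.

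Define $h(s_1(r)):=s_2(r')$ whenever $r\in E_1$, $r'\in E_2$ and $t_1(r)=t_2(r')$. This partial map is strictly increasing, so its orbits are monotone. For $s=s_1(r)$, the parametrization gives $|r-r'|=|s-h(s)|$, and therefore

$$\delta\le|s_1(r)-s_2(r')|+|s_2(r')-s_2(r)|\le2|s-h(s)|$$

The $s$-vertices of a connected component form an orbit of $h$. It follows that all components are paths of uniformly bounded length, possibly single vertices.

Assign to each vertex its probability $\alpha_s$ or $\beta_t$. Assign to each edge, in a Borel way, an optimal coupling for the corresponding term of (3.2). On a path, these couplings are the consecutive two-point marginals of a Markov chain.

Choose an end vertex of each path in a Borel way. Split the chosen vertices into finitely many Borel sets according to their axis and the colour sequence of their path. On each set, the law of the chain is a Young measure. A sequence of Borel maps that generates it assigns a profile to every vertex of those paths. We obtain labellings $(P^k,Q^k)$.

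By (2.3), the maps from the chosen end to the $j$-th vertex, and to the parameter $r$ of the $j$-th edge, are injective and preserve null sets in both directions. Such changes of variable preserve weak-star convergence in $L^\infty$. Hence $P^k,Q^k$ generate $\alpha_s,\beta_t$, and on $E_i$ the pair $(P^k_{s_i(r)},Q^k_{t_i(r)})$ generates the chosen optimal coupling.

Where $\lambda_i\in\{0,1\}$, the function $C_i$ depends on only one profile. By (2.3), its integral over that set also converges to the integral of $\mathcal T_i$. The remaining parameters have measure at most that of $\{|s_1-s_2|<\delta\}$, which tends to zero with $\delta$ by hypothesis. Lemma 3.2, with $\Gamma^k=\Gamma$, therefore gives $V(\Gamma)\le W(w,\Gamma)$. Theorem 5.1 gives the rest. ///

## 6. An example with two interior lines.

Let $n=1$, $a=b=5$, $x_{st}=u$ and $|u|\le1$, with zero Goursat data. The boundary is the line $s+t=4+\tau$, where $0<\tau<1$. The interior curves are the lines $s+t=3$ and $s+t=4$. All three are completed by segments of the axes, and the resulting family $\Gamma_\tau$ is strongly continuous in $\tau$.

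Let $\chi\ge0$ be smooth, and positive exactly on $S:=\{s>1,\ t>1\}$. We take

$$\Phi=\chi\,[u^2+(p^2-1)^2+(q^2-1)^2],\qquad \Phi_1=\chi\,(\eta^2-2)^2,\qquad \Phi_2=\Phi_3=\chi\,\eta^2 \qquad \text{--- (6.1)}$$

On the three lines, $\eta=(q-p)/\sqrt2$.

**Theorem 6.1.** In this example, $V(\Gamma_\tau)>0$ if $\tau$ is rational with odd denominator in lowest terms, and $V(\Gamma_\tau)=0$ otherwise. Hence $\tau\mapsto V(\Gamma_\tau)$ is discontinuous at every such rational, and $V>W=0$ there.

Proof: For $k\in\mathbb N$, let $A(\sigma):=(-1)^{\lfloor2k\sigma\rfloor}$. Put $u=A(s-1)$ for $t<1<s$, put $u=A(1-t)$ for $s<1<t$, and put $u=0$ elsewhere. On $S$ we then have $p=A(s-1)$ and $q=A(1-t)$.

The area term vanishes. So do the two interior terms, because $A$ has period 1. The boundary integrand vanishes wherever $A(s-1-\tau)=-A(s-1)$. Consequently

$$V(\Gamma_\tau)\le\mathrm{const}\cdot\mathrm{dist}(2k\tau,\,2\mathbb Z+1)$$

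with a constant independent of $k$. The infimum over $k$ is zero if $\tau$ is irrational or has even denominator.

Now let $\tau$ have odd denominator $j$, and suppose that $J(u^k,\Gamma_\tau)\to0$. We write $\approx$ when a difference tends to zero in measure. Put $A^k(\sigma):=p^k(1+\sigma,1)$ and $B^k(\sigma):=q^k(1,1+\sigma)$.

By (6.1) and the boundedness of the controls, $u^k\to0$ in $L^1(G\cap S)$. Hence $p^k\approx A^k(s-1)$ and $q^k\approx B^k(t-1)$, both in $G\cap S$ and on the parts of the three lines in $S$. The area term gives $(A^k)^2\approx1$ and $(B^k)^2\approx1$ on $(0,2+\tau)$. The line terms then give

$$\begin{aligned}
A^k(\sigma)&\approx B^k(1-\sigma)&&\text{on }(0,1);\\
A^k(\sigma)&\approx B^k(2-\sigma)&&\text{on }(0,2);\\
A^k(\sigma)&\approx-B^k(2+\tau-\sigma)&&\text{on }(0,2+\tau)
\end{aligned}$$

On $(0,1)$, it follows that $A^k(\sigma+1)\approx A^k(\sigma)$ and $A^k(\sigma+\tau)\approx-A^k(\sigma)$. Thus rotation by $\tau$ modulo 1 asymptotically reverses the sign of $A^k$. The $j$-th power of this rotation is the identity, and $j$ is odd, so $A^k\approx-A^k$. This contradicts $(A^k)^2\approx1$.

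The last assertion follows from the density of the irrationals and theorem 5.1. ///

## Appendix A: proofs of the estimates.

Proof of lemma 2.1: Let $e(s,t)$ be the sum of the norms of the three components of $y-y_u$, and let $e_0$ be the same quantity for $y-\mathbf S_uy$. If $\Lambda$ is the Lipschitz constant of $f$, then

$$e(s,t)\le e_0(s,t)+\Lambda\Big(\int_0^te(s,\tau)\,d\tau+\int_0^se(\sigma,t)\,d\sigma+\int_0^s\!\!\int_0^te\Big)$$

Choose $\nu$ with $\Lambda(2/\nu+1/\nu^2)\le\frac12$, multiply by $\exp(-\nu(s+t))$, and integrate over $R$. We obtain $\iint e\le2\exp(\nu\ell)\iint e_0$. Finally, $\|\mathbf S_uy-\mathbf S_uy_u\|\le3\Lambda\iint e$, and $\iint e_0$ is bounded by a constant times $\|y-\mathbf S_uy\|$. ///

Proof of lemma 2.2: Replacing $e_1$ by $e_1'$ changes $C$ little if either $\lambda$ or $\mathrm{dist}(e_1,e_1')$ is small. The same holds for $e_2$ and $1-\lambda$. Hence, for each $\varepsilon>0$, there is $M_\varepsilon$ such that

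$$|C(z,\lambda,e_1,e_2)-C(z,\lambda,e_1',e_2')|\le\varepsilon+M_\varepsilon\big[\lambda\,\mathrm{dist}(e_1,e_1')+(1-\lambda)\,\mathrm{dist}(e_2,e_2')\big]$$

Integration and (2.3) give the first assertion. The second is clear when $e_1,e_2$ are continuous maps. Such maps are dense in measure, because $E_1,E_2$ are convex, so the general case follows from the first assertion. ///

## Appendix B: a pattern that matches its permutations and dilations.

We prove lemma 5.1, keeping $N,\theta,\varepsilon$ fixed.

A *word* is a periodic step function from $\mathbb R$ to $\{1,\dots,N\}$. For words $A,B$ and a compact interval $I$, let $e(A,B;I)$ be the infimum of the measure of

$$\{y\in I:A(y)\ne B(h(y))\}$$

over piecewise linear homeomorphisms $h$ of $I$ with $|h'-1|\le\varepsilon$. Concatenating homeomorphisms shows that $e$ is subadditive in $I$. Write $B^\tau:=B(\tau+\cdot)$ and define

$$D(A,B):=\limsup_{L\to\infty}\ \sup_{|I|=L,\ \tau\in\mathbb R}\ \frac{e(A,B^\tau;I)}{L}$$

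This number lies in $[0,1]$. It is unchanged if either word is translated, or if the same dilation or permutation is applied to both.

*Adjustment of the phase.* Let $B$ have period $T$. Obtain $I'$ from a long interval $I$ by removing an interval of length $T/\varepsilon$ at each end. Then

$$\sup_\tau e(A,B^\tau;I)\le\inf_\tau e(A,B^\tau;I')+2T/\varepsilon \qquad \text{--- (B.1)}$$

Indeed, let $h_0$ be admissible on $I'$, and let $0\le\sigma<T$. Then $h_0+\sigma$ extends linearly over the two end intervals to an admissible homeomorphism of $I$. The shift $\sigma$ can turn any given phase of $B$ into any other. In particular, $D(A,A)=0$.

For an integer $j$ and a permutation $g$, put $A_{j,g}(y):=gA(\theta^jy)$ and $D_A(j,g):=D(A,A_{j,g})$. We have

$$D_A(0,\mathrm{id})=0,\qquad D(A_{j_1,g_1},A_{j_2,g_2})=D_A(j_2-j_1,\,g_1^{-1}g_2) \qquad \text{--- (B.2)}$$

*One step of the construction.* Divide $[0,1)$ into $2\cdot N!$ equal blocks, indexed by the pairs $(j_1,g_1)$ with $j_1\in\{0,1\}$ and $g_1$ a permutation. Given a word $A$ and a large number $\nu$, define

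$$A'(y):=A_{j_1,g_1}(\nu(y-y_0))$$

on the block with index $(j_1,g_1)$ and left end $y_0$. Extend $A'$ with period 1. All permutations occur, so $A'$ has uniform frequencies. We claim that, for every $(j,g)$,

$$\limsup_{\nu\to\infty}D_{A'}(j,g)\le\mathcal MD_A(j,g):=\mathbb E\,D_A(j+j_2-j_1,\ g_1^{-1}gg_2) \qquad \text{--- (B.3)}$$

where $(j_1,g_1)$ and $(j_2,g_2)$ are independent, uniformly distributed block indices.

To see this, let $B:=A'_{j,g}$, which has period $T=\theta^{-j}$. Its block with index $(j_2,g_2)$ carries a translate of $A_{j+j_2,\,gg_2}(\nu\,\cdot)$. The blocks of $A'$ and $B^\tau$ together cut the line into cells. On a cell with indices $(j_1,g_1)$ and $(j_2,g_2)$, set

$$F_\tau:=D_A(j+j_2-j_1,\ g_1^{-1}gg_2)$$

Fix $\delta>0$. By (B.2) and the definition of $D$, there is $L_1$, independent of $\nu$ and $\tau$, such that every subinterval $Z$ of a cell satisfies

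$$e(A',B^\tau;Z)\le\int_Z(F_\tau+\delta)\,dy+L_1/\nu$$

The last term accounts for intervals shorter than $L_1/\nu$. An interval $I'$ of length at least 1 meets at most $c|I'|$ cells, with $c$ independent of $\nu$ and $\tau$. By subadditivity,

$$e(A',B^\tau;I')\le\int_{I'}F_\tau\,dy+(\delta+cL_1/\nu)\,|I'|$$

The average of $F_\tau(y)$ over $\tau\in[0,T)$ is a 1-periodic function of $y$, with values in $[0,1]$ and mean $\mathcal MD_A(j,g)$. For each $I'$ there is therefore a $\tau$ with $\int_{I'}F_\tau\le|I'|\,\mathcal MD_A(j,g)+1$. Now (B.1) yields

$$D_{A'}(j,g)\le\mathcal MD_A(j,g)+\delta+cL_1/\nu$$

which proves (B.3).

*Iteration.* The operator $\mathcal M$ is the transition operator of a Markov chain. At each step, $j$ changes by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and $g$ is replaced by an independent uniform permutation. Let $b_k(j,g)$ be the probability that the chain started at $(j,g)$ avoids $(0,\mathrm{id})$ at times $0,\dots,k$. Then $b_{k+1}=\mathcal Mb_k$ away from $(0,\mathrm{id})$, and $b_k(0,\mathrm{id})=0$.

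We assert that, for all $k$, $j_0$ and $\delta>0$, there is a 1-periodic word $A$ with uniform frequencies such that

$$D_A(j,g)\le b_k(j,g)+\delta\qquad\text{for all }g\text{ and all }|j|\le j_0$$

For $k=0$, any such word will do, by (B.2). To pass from $k$ to $k+1$, take a word for the parameters $(k,\ j_0+1,\ \delta/2)$ and form $A'$ with $\nu$ large. Then use (B.2) at $(0,\mathrm{id})$, and (B.3) at the finitely many other pairs.

The symmetric random walk on $\mathbb Z$ is recurrent. At each return of $j$ to 0, the permutation is the identity with probability $1/N!$, independently of the past. Hence $b_k\to0$ pointwise. For large $k$ and small $\delta$, we obtain a word with $D_A(j,g)<\varepsilon$ for all $g$ and all $|j|\le j_0$. By the definition of $D$, this word has the property stated in lemma 5.1. ///
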